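# Cancelling Confounding in Joint Treatment Effects by Subtracting Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Experiments that each randomize one treatment identify a joint treatment effect when the causal graph rules out certain confounders. We ask how accurately they determine the effect when those confounders are merely weak. We give each confounding edge a strength and leave the directed edges unrestricted, apart from a causal order. For every such graph and every collection of experiments on the treatments, we determine the worst-case width of the identified set, up to constants that do not depend on the strengths. The width is attained by an adjustment formula that gives some studies negative weight. For single-treatment experiments, it can be read off trees joining two treatments to an outcome. We also derive sharp bounds for two treatments and explicit bounds for any number. They show that adding a study that randomizes nothing can square the width.

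## 1. Introduction

Drugs are usually tested one at a time and prescribed in combination. Jung, Tian and Bareinboim (2023a) showed how to recover the effect of a combination from *marginal experiments*, each of which randomizes one treatment. Their formulas take each stage of the causal process from one experiment, and they are valid when certain back-door paths are absent. Often an investigator can argue only that such paths are weak. Two scenarios show what is then at stake.

**Example 1 (Two drugs).** Each of two trials randomizes one drug and leaves the other to the physician. Unrecorded frailty affects the outcome arbitrarily, and moves the chance of each prescription between 40% and 60%. In every arm, half of the patients take the other drug, and half of every subgroup recover. The trials then confine the recovery rate under both drugs to an interval of width $1/6$. Now suppose that an observational registry reports the same proportions. The registry is more confounded than either trial, yet it reduces the width to $1/36$. ■

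**Example 2 (Many drugs).** Take the same scenario with $m$ drugs, and let frailty change each prescription probability by a factor of at most $e^\lambda$, where $\sqrt m\,\lambda\le1$. The $m$ trials leave a width of order $\sqrt m\,\lambda$. With the registry, the order is $m\lambda^2$. ■

Identification theory gives the same verdict with and without the registry: the effect is not identifiable. The registry helps because comparing it with a trial measures the confounding of one drug, which can then be subtracted from the other trials. This paper determines how far such subtraction can go. Specifically,

1. We derive sharp bounds for two treatments (Thm. 1) and explicit bounds for $m$ treatments (Thm. 2), and we prove the squaring in Example 2 (Thm. 3).
2. Our main result gives the order of the worst-case width for any weighted confounding graph and any collection of experiments (Thm. 4). For marginal experiments it reduces to shortest-path computations (Cor. 1).
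3. We construct an estimator for the resulting formula and find the minimax rate (Thm. 5).

All proofs are in Appendix A.

### 1.1. Related Work

**Identification from Multiple Experiments.** Lee et al. (2019) and Kivva et al. (2022) characterize exact identification from a collection of experiments, and Jung et al. (2023a;b) provide estimators. In our model class, exact identification is the case of zero width in Thm. 4. Other work obtains joint effects from additivity (Saengkyongam & Silva, 2020; Kekić et al., 2025) or from a factorization across regimes (Bravo-Hermsdorff et al., 2023). The product in Eq. (2) is a formula of the latter kind. We bound its error when no factorization holds.

**Sensitivity Analysis and Bounds.** Our propensity restrictions follow Rosenbaum (2002) and Tan (2006). Dorn & Guo (2023) give sharp bounds for one treatment, and Tan (2025) treats sequential treatments, in both cases from one observational study. Particular instances can be bounded by numerical optimization (Zhang et al., 2022; Duarte, 2026). Maringgele & Etesami (2026) choose experiments to tighten bounds, and Balaji & Lehmann (2026) combine confidence intervals across sources. We know of no earlier characterization of the width in terms of both the design and the confounding strengths.

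**Techniques.** Multiplying strengths along a path goes back to Wright (1934), and Polyanskiy & Wu (2017) develop it for contraction coefficients. Our upper bound is a finite cluster expansion (see Friedli & Velenik, 2017), with weights in the spirit of Richardson extrapolation. Our lower bound adapts the parity constructions of Shpitser & Pearl (2006) and the perturbation method of Evans (2018).

## 2. Preliminaries

**Notations.** The observed variables $\mathbf V$ are ordered, and each takes finitely many values, at least two. They include the treatments $\mathbf X=(X_1,\dots,X_m)$, with $m\ge2$. The other variables form $\mathbf W$, which contains the last variable $Y\in[0,1]$. We fix $\mathbf x$ and study $\psi:=\mathbb E[Y\mid do(\mathbf x)]$. We write $a\asymp b$ if each side is at most a constant times the other.

**Structural Causal Models.** Each $A\in\mathbf V$ is drawn from a kernel $f_A$, which may depend on all earlier observed variables and on latent variables $\mathbf U$. A *study* randomizes a set $S\subseteq\mathbf X$ and reveals, for all $\mathbf v$,

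$$P_S(\mathbf v):=P(\mathbf v\setminus\mathbf s\mid do(\mathbf s))=\mathbb E\prod_{A\notin S}f_A .$$

As in Task gMTI of Jung et al. (2023a), all studies sample one population and record all of $\mathbf V$. A *design* $\mathcal E$ is a nonempty family of studies. The marginal design is $\mathcal E_1:=\{\{X_1\},\dots,\{X_m\}\}$, and $\mathcal E_1^+:=\mathcal E_1\cup\{\emptyset\}$ adds the observational study. The *width* is the diameter of the set of values of $\psi$ compatible with the data and the assumptions.

With the treatments evaluated at $\mathbf x$, we abbreviate $P_\emptyset$, $P_{\{X_i\}}$ and $P_{\mathbf X}$ by $p_0(\mathbf w)$, $p_i(\mathbf w)$ and $p(\mathbf w)$. Thus $\psi=\sum_{\mathbf w}y\,p(\mathbf w)$. We assume $p_0>0$. The *latent inverse propensity* is $r_i:=1/f_{X_i}(x_i\mid\text{past},\mathbf U)$, with earlier treatments evaluated at $\mathbf x$.

## 3. Combining Two Experiments

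Let $\mathbf V=(C,X_1,W,X_2,Y)$ with binary treatments, and let one latent variable affect everything.

**Task 1 (Bounds for two treatments).**
- **Input:** The distributions of the studies in $\mathcal E_1^+$.
- **Query:** All possible values of $\psi$.

**Assumption 1 (Bounded propensities).** *$\underline r_i\le r_i\le\overline r_i$, for known functions $1\le\underline r_i<\overline r_i<\infty$ of the observed past of $X_i$.*

Tan's odds-ratio restriction has this form. Put $B(s,t):=t\,p_1+s\,p_2-st\,p_0$.

**Theorem 1 (Sharp bounds).** *Suppose the data come from a model satisfying Assumption 1. A function $p(c,w,y)$ is the law under $do(\mathbf x)$ in some such model with the same data if and only if $\sum_yp(c,w,y)=P(c,w\mid do(x_1))$ and, pointwise,*

$$\max\{B(\underline r_1,\underline r_2),B(\overline r_1,\overline r_2)\}\le p\le\min\{B(\underline r_1,\overline r_2),B(\overline r_1,\underline r_2)\}.\tag{1}$$

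*The width is at most $\frac14\sum_{\mathbf w}p_0\,(\overline r_1-\underline r_1)(\overline r_2-\underline r_2)$.*

To maximize $\psi$, start from the lower bound in Eq. (1). Within each $(c,w)$, give the remaining mass to the largest values of $y$, up to the upper bound. The minimum is symmetric. Because the bound on the width is a product, it is small when either treatment is weakly confounded.

## 4. Combining Multiple Experiments

Sec. 4.1 treats marginal experiments, with explicit constants. Sec. 4.2 treats arbitrary designs and confounding graphs.

### 4.1. Multiple Marginal Experiments

We again let one latent variable affect everything.

**Assumption 2 (Bounded ratios).** *For each observed past, $\log r_i$ varies with $\mathbf U$ over an interval of length at most $\lambda_i$.*

Let $\Lambda:=\sum_i\lambda_i^2$, and define the observable quantities

$$\hat p:=p_0\prod_{i=1}^m\frac{p_i}{p_0},\qquad Z:=\sum_{\mathbf w}\hat p(\mathbf w).\tag{2}$$

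**Theorem 2 (Bounds from marginal experiments).** *Under Assumption 2, $p\ge e^{-\Lambda/8}\hat p$ pointwise. Consequently,*

$$0\le\psi-e^{-\Lambda/8}\sum_{\mathbf w}y\,\hat p(\mathbf w)\le1-e^{-\Lambda/8}Z .$$

If the data could also have come from a model whose treatments lie in distinct c-components, then $Z=1$ and the width is at most $\Lambda/8$. This order cannot be improved, and the observational study is needed to reach it.

**Theorem 3 (An observational study squares the width).** *Let $\mathbf V=(\mathbf X,Y)$ be binary, and let every arm of every available study have the uniform distribution. Impose Assumption 2 with $\lambda_i=\lambda\in(0,1]$, and put $\sigma:=\min\{1,\sqrt m\,\lambda\}$. Then the width is $\asymp\sigma$ under $\mathcal E_1$ and $\asymp\sigma^2$ under $\mathcal E_1^+$, with absolute constants.*

### 4.2. Multiple Arbitrary Experiments

We now let the investigator specify where confounding occurs and how strong it may be.

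**Definition 1 (Weighted confounding graph).** Let $H$ be a bipartite graph between independent latent variables $\mathbf U$ and the observed variables $\mathbf V$, with edge strengths $\varepsilon_e\in[0,1]$. Each edge $e=(U,A)$ carries a signal drawn from a kernel $K_e(\cdot\mid U)$, independently given $\mathbf U$, where

$$\mathrm{TV}\big(K_e(\cdot\mid u),K_e(\cdot\mid u')\big)\le\varepsilon_e\quad\text{for all }u,u'.$$

The kernel $f_A$ depends on the latent variables only through the signals that $A$ receives.

Strength 1 gives an ordinary confounding edge, and strength 0 gives an absent one.

**Assumption 3 (Positivity).** *$P_\emptyset(\mathbf v)\ge\eta$ for all $\mathbf v$. Here $0<\eta\le1/(4N)$ is fixed, and $N$ is the number of values of $\mathbf V$.*

Let $\mathcal M$ be the class of models satisfying Def. 1 and Assumption 3. Constants in this subsection may depend on $H$, $\mathcal E$, $\eta$ and the observed state spaces. **They never depend on the strengths.**

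**Task 2 (Worst-case width).**
- **Input:** A weighted confounding graph and a design $\mathcal E$.
- **Query:** The supremum $\mathcal W$ of $|\psi(M)-\psi(M')|$ over $M,M'\in\mathcal M$ that agree on every study in $\mathcal E$.

#### 4.2.1. Signed Adjustment

**Definition 2 (Links).** A *link* for $W\in\mathbf W$ is a subtree of $H$ that contains $W$, has only observed leaves, and contains no observed variable later than $W$. Its *strength* is the product of its edge strengths. For $\emptyset\ne T\subseteq\mathbf X$, let $\gamma_W(T)$ be the greatest strength of a link whose set of treatments is exactly $T$, or 0 if there is none.

Informally, a link biases a study only if the study randomizes none of its treatments. We therefore weight the studies so that the biases of strong links cancel.

**Definition 3 (Signed adjustment).** For real weights $(\alpha_S)_{S\in\mathcal E}$ summing to 1, let $\bar\alpha(T):=\sum_{S:\,S\cap T=\emptyset}\alpha_S$. Put

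$$\omega_W:=\min_\alpha\sum_{T\ne\emptyset}\gamma_W(T)\,|\bar\alpha(T)|,\qquad\omega:=\max_{W\in\mathbf W}\omega_W.\tag{3}$$

A minimizer $\alpha^W$ can be taken from a finite list that does not depend on the strengths (Appendix A.4), and we do so. With the treatments evaluated at $\mathbf x$, the *signed adjustment formula* is

$$\Psi:=\sum_{\mathbf w}y\prod_{W\in\mathbf W}k_W,\qquad k_W:=\sum_{S\in\mathcal E}\alpha_S^W\,P_S(w\mid\text{past of }W).$$

When each $\alpha^W$ is concentrated on one study, $\Psi$ has the form used by Jung et al. (2023a).

**Theorem 4 (Order of the width).** *We have $\mathcal W\asymp\omega$. More precisely:*

1. *Every model in $\mathcal M$ satisfies $|\Psi-\psi|\le C\omega$.*
2. *Let $M^0$ be any unconfounded model with $P_\emptyset\ge2\eta$, and let $W\in\mathbf W$. In $M^0$ under $do(\mathbf x)$, put $h:=\mathbb E[Y\mid W,\text{past of }W]-\mathbb E[Y\mid\text{past of }W]$ and $v_W:=\mathbb E h^2$. Some $M\in\mathcal M$ agrees with $M^0$ on every study in $\mathcal E$ and has $\psi(M)-\psi(M^0)\ge c\,v_W\,\omega_W$.*

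By part 2, the ambiguity remains even when the studies show no sign of confounding.

For marginal experiments, Eq. (3) has a graphical solution. Fix $W$. Let $a_i:=\gamma_W(\{X_i\})$, and let $a_{(2)}$ be the second largest of these numbers. Let $s_i$ be the greatest strength of a link containing $X_i$, and $s_{ij}$ that of a link containing both $X_i$ and $X_j$. Either is 0 if there is no such link.

**Corollary 1 (Marginal experiments).** *Let $\beta:=\max_{i<j}\min\{a_i,a_j,s_{ij}\}$. Then*

$$\omega_W\asymp\beta\ \text{ under }\mathcal E_1^+,\qquad\omega_W\asymp\max\big\{\beta,\ \min\{a_{(2)},s_1,\dots,s_m\}\big\}\ \text{ under }\mathcal E_1 .$$

With edge lengths $-\log\varepsilon_e$, the numbers $a_i$ and $s_i$ come from shortest paths, and $s_{ij}$ comes from a Steiner tree with three terminals. All are computable in polynomial time. For comparison, the best weights concentrated on one study have a cost of order $a_{(2)}$ in Eq. (3).

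Larger experiments can cancel higher orders. Suppose $\mathbf X\notin\mathcal E$. Let $\kappa(\mathcal E)$ be the least degree of a polynomial in the indicators $\mathbb 1\{X_i\in S\}$ that vanishes on $\mathcal E$ but not at $S=\mathbf X$.

**Corollary 2 (One hidden common cause).** *Let a single latent variable have edges of strength $\varepsilon$ to all treatments and of strength 1 to all other variables. Then $\mathcal W\asymp\varepsilon^{\kappa(\mathcal E)}$. For $1\le k\le m$, the smallest design with $\kappa(\mathcal E)=k$ has exactly $2^k-1$ studies.*

Negative weights are never needed for exact identification:

**Corollary 3 (Exact identification).** *$\mathcal W=0$ if and only if, for each $W$, a single study meets every $T$ with $\gamma_W(T)>0$.*

#### 4.2.2. Estimators for Signed Adjustment

Write $\mathbf W=(W_1,\dots,W_d)$, and index $k$ and $\alpha$ by $j$ in place of $W_j$. Let $I_j$ indicate that all treatments before $W_j$ agree with $\mathbf x$. Suppose every arm has $n$ samples, and let $D_S$ be the sample from the arm $\mathbf x_S$ of study $S$. The following estimator is the signed version of the double/debiased machine learning (DML) estimator of Jung et al. (2023a).

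**Definition 4 (Nuisances and DML estimator).** Put $\mu^{d+1}:=Y$. For $j=d,\dots,1$, let $\mu_S^j$ estimate $\tilde\mu_S^j:=\mathbb E_{P_S}[\mu^{j+1}\mid\mathbf W_{<j},I_j=1]$, and put $\mu^j:=\sum_S\alpha_S^j\mu_S^j$. Let $\pi_S^j$ estimate $\tilde\pi_S^j:=\prod_{l<j}k_l\,/\,P_S(\mathbf W_{<j},I_j=1)$. Then

$$\hat\psi:=\mu^1+\sum_{j,S}\alpha_S^j\,\mathbb E_{D_S}\big[I_j\pi_S^j(\mu^{j+1}-\mu_S^j)\big].$$

**Theorem 5 (Error analysis).** *If the nuisances are bounded and trained on independent samples, then*

$$\hat\psi-\psi=O_P(n^{-1/2})+O\Big(\sum_{j,S}\|\pi_S^j-\tilde\pi_S^j\|\,\|\mu_S^j-\tilde\mu_S^j\|\Big)+O(\omega),$$

*with norms in $L_2(P_S)$. The minimax absolute-error risk over $\mathcal M$ is $\asymp n^{-1/2}+\omega$.*

In the setting of Cor. 2, marginal experiments alone keep the parametric rate only when $\varepsilon=O(n^{-1/2})$. With an observational study, they keep it up to $\varepsilon=O(n^{-1/4})$.

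## 5. Illustrations

Both illustrations are calculated from the results above. No simulation is involved.

**Two Drugs.** Generalize Example 1 by letting the propensities lie in $[(1-\delta)/2,(1+\delta)/2]$. Then $p_0=1/8$, $p_1=p_2=1/4$ and $B(s,t)=\frac12-\frac18(s-2)(t-2)$. Thm. 1 gives the width $(\delta/(1+\delta))^2$.

Without the registry, $p(y)\ge\underline r_2\,p_1(y)=1/(2+2\delta)$ for both values of $y$. This bound is attained by two latent classes:

- The first has mass $1/(2+2\delta)$, both propensities equal to $(1+\delta)/2$, and outcome $y$ under $\mathbf x$.
- The second has both propensities equal to $(1+\delta)/(2+4\delta)$, and outcome $1-y$ under $\mathbf x$.

Outcomes under other treatment values are fair coins. The width without the registry is therefore exactly $\delta/(1+\delta)$.

| Propensity range | Two trials | Two trials and registry |
|---|---|---|
| $[0.45,0.55]$ | $1/11$ | $1/121$ |
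| $[0.40,0.60]$ | $1/6$ | $1/36$ |
| $[0.25,0.75]$ | $1/3$ | $1/9$ |

**Confounding Between the Treatments.** Let three separate latent variables join $X_1$ to $Y$, $X_2$ to $Y$, and $X_1$ to $X_2$, through paths of strength $\varepsilon$, $\varepsilon$ and $\rho$. Then $s_{12}=\varepsilon\max\{\varepsilon,\rho\}$. By Cor. 1, the registry changes the order of the worst-case width from $\varepsilon$ to $\varepsilon\max\{\varepsilon,\rho\}$. A strong common cause of the two prescriptions thus removes the gain, although it has no edge to the outcome.

## 6. Conclusions

We determined how accurately a collection of experiments fixes a joint treatment effect under bounded confounding. Signed adjustment has the best possible order of error, and an observational study can improve that order.

The results have two limits. The constants in Thm. 4 grow quickly with the graph, so Thms. 1 and 2 are the ones suited to numerical use. Also, the lower bound in Thm. 4 needs the directed edges to be unrestricted. If some are known to be absent, the upper bound still holds, but the exact order remains open.

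## A. Proofs

Let $\nu_{\mathbf w}(du):=P(du,\mathbf w,\mathbf x)$ in the observational regime. Randomizing $X_i$ removes the factor $1/r_i$, so

$$p_0=\int d\nu_{\mathbf w},\qquad p_i=\int r_i\,d\nu_{\mathbf w},\qquad p=\int\prod_ir_i\,d\nu_{\mathbf w}.\tag{A.1}$$

### A.1. Proof of Theorem 1

**Necessity.** By Eq. (A.1), $p-B(s,t)=\int(r_1-s)(r_2-t)\,d\nu_{\mathbf w}$. At each corner $(s,t)$ of the rectangle in Assumption 1, the integrand has a fixed sign. This gives Eq. (1), an instance of the inequalities of McCormick (1976). The marginal condition holds because $X_2$ comes after $(C,W)$.

**Sufficiency.** Start from a model that fits the data. Add two independent uniform variables to $\mathbf U$. Use the $i$th to replace the propensity $1/r_i$ by one of its two extreme values, preserving its conditional mean. No $P_S$ changes, and $(r_1,r_2)$ now always lies at a corner.

A signed measure on the four corners is determined, linearly, by its integrals of $1,r_1,r_2,r_1r_2$. Given a candidate $p$, let $N_{c,w,y}$ be the measure whose integrals are $(p_0,p_1,p_2,p)$. The function $(r_1-s)(r_2-t)$ vanishes at all corners except the one opposite $(s,t)$. Hence Eq. (1) says exactly that $N_{c,w,y}\ge0$.

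Let $N_{c,w}$ be the model's observational measure of the corner on the event $(c,x_1,w,x_2)$. By the marginal condition, it has the same four integrals as $\sum_yN_{c,w,y}$, so the two are equal. At this history, replace the kernel of $Y$ by $N_{c,w,y}/N_{c,w}$, evaluated at the unit's corner. At a corner of mass zero, keep the old kernel. By Eq. (A.1), the new model has the required $p_0,p_1,p_2$ and $p$. Nothing changes at other treatment values.

**Width.** The gap in Eq. (1) is at most the mean of the two upper bounds minus the mean of the two lower bounds. This equals $\frac12p_0(\overline r_1-\underline r_1)(\overline r_2-\underline r_2)$. Two means of $Y\in[0,1]$ differ by at most half the $\ell_1$ distance between the laws. □

### A.2. Proof of Theorem 2

Let $\mathbb E_{\mathbf w}$ denote expectation under $\nu_{\mathbf w}/p_0$. Hoeffding's (1963) lemma states that $\log\mathbb Ee^\xi\le\mathbb E\xi+\lambda^2/8$ if $\xi$ lies in an interval of length $\lambda$. Applying Jensen's inequality, and then the lemma to each $\log r_i$, gives

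$$\frac p{p_0}=\mathbb E_{\mathbf w}\prod_ir_i\ge\exp\sum_i\mathbb E_{\mathbf w}\log r_i\ge e^{-\Lambda/8}\prod_i\frac{p_i}{p_0}.$$

So $p-e^{-\Lambda/8}\hat p$ is nonnegative and has total mass $1-e^{-\Lambda/8}Z$. This gives the bounds on $\psi$.

For the remark after the theorem, suppose the treatments lie in distinct c-components. Then $\nu_{\mathbf w}$ factorizes over the components, and the $r_i$ are independent under $\mathbb E_{\mathbf w}$. Hence $\hat p$ equals the $p$ of that model, and $Z=1$. □

### A.3. Proof of Theorem 3

**Upper bounds.** Every width is at most 1. Under $\mathcal E_1^+$ we have $Z=1$, so Thm. 2 gives $m\lambda^2/8$.

Under $\mathcal E_1$, let $Q$ be the law of $\mathbf U$, and let $Q'$ be its law given $\mathbf X_{<m}=\mathbf x_{<m}$. Uniformity of the data gives $dQ/dQ'=\prod_{i<m}(r_i/2)$ and $\mathbb E_{Q'}r_i=2$ for $i<m$. By Hoeffding's lemma,

$$\mathrm{KL}(Q'\|Q)=-\sum_{i<m}\mathbb E_{Q'}\log(r_i/2)\le m\lambda^2/8 .$$

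The function $f_Y(1\mid\mathbf x,\mathbf U)$ has mean $\psi$ under $Q$. By experiment $m$, it has mean $1/2$ under $Q'$. Pinsker's inequality gives $|\psi-1/2|\le\sqrt m\,\lambda/4$.

**Lower bounds.** Put $\delta:=\min\{\tanh(\lambda/2),m^{-1/2}\}$, so that $\sqrt m\,\delta\ge\sigma/3$. Let $\mathbf U=(z_1,\dots,z_m)$ consist of independent uniform signs. For a function $|g|\le1/2$, set

$$f_{X_i}(x_i\mid\cdot)=\tfrac12(1+\delta z_i),\qquad f_Y(1\mid\mathbf x',z)=\tfrac12+g(z)\mathbb 1\{\mathbf x'=\mathbf x\}.$$

Assumption 2 holds, and $\psi=\frac12+\mathbb Eg$. Study $S$ is uniform exactly when $\mathbb E[g\prod_{X_i\notin S}(1+\delta z_i)]=0$.

For $1\le k\le m$ and $\theta:=k^{-1/2}$, define

$$t_k:=\mathbb E\Big[\sin\Big(\theta\sum_{i\le k}z_i\Big)\prod_{i\le k}(1+\delta z_i)\Big]=\operatorname{Im}\,(\cos\theta+\mathrm i\,\delta\sin\theta)^k .$$

This complex power has modulus at least $(1-\theta^2/2)^k\ge1/2$. Its argument $k\arctan(\delta\tan\theta)$ lies between $\frac\pi4\sqrt k\,\delta$ and $\tan1<\pi/2$. Hence $\sqrt k\,\delta/4\le t_k\le1$.

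For $\mathcal E_1$, take $k=m-1$ and $g=\pm\frac14\{\sin(\theta\sum_{i\le m}z_i)-t_k\cos\theta\}$. Each marginal experiment is uniform, since the randomized coordinate contributes the factor $\cos\theta$. The two values of $\psi$ differ by $t_k\cos\theta/2\ge c\sigma$.

For $\mathcal E_1^+$, take disjoint blocks $I,J$ of size $k=\lfloor m/2\rfloor$. Put $g_I:=\sin(\theta\sum_{i\in I}z_i)-t_k$, define $g_J$ likewise, and let $g=\pm g_Ig_J/8$. Every study leaves one whole block unrandomized, and that block contributes a zero factor. The two values of $\psi$ differ by $t_k^2/4\ge c\sigma^2$. □

### A.4. Proof of Theorem 4

We first justify the finite list in Def. 3. The hyperplanes $\bar\alpha(T)=0$ divide the affine space of weights into polyhedra. On each of them the objective is affine and nonnegative. It therefore attains its minimum on a minimal face, and is constant on that face. One point from each minimal face gives the list.

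Fix $W$ and values for $W$ and its past. For a set $R$ of treatments preceding $W$, let $q(R)$ be the conditional probability of $W$ given its past in the study $\mathbf X\setminus R$. Put $\Delta_T:=\sum_{R\subseteq T}(-1)^{|T\setminus R|}q(R)$.

**Lemma A.1 (Link bound).** *For $T\ne\emptyset$, $|\Delta_T|\le C\gamma_W(T)$.*

*Proof.* Let $E$ be the edge set of $H$, and let $\bar K_e$ be the marginal law of the signal on $e$. For $t\in[0,1]^E$, replace each $K_e$ by $\bar K_e+t_e(K_e-\bar K_e)$. In the resulting model, write $q(R,t)=L(R,t)/D(R,t)$. Here $D$ is the expected product of the kernels of the unrandomized variables before $W$, and $L$ also includes $f_W$.

Both $L$ and $D$ are affine in each $t_e$. Their integrands lie in $[0,1]$, and $\|K_e(\cdot\mid u)-\bar K_e\|_1\le2\varepsilon_e$. So their mixed derivatives in the coordinates $F\subseteq E$ are at most $\prod_{e\in F}2\varepsilon_e$ in absolute value.

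Next we bound $D$ from below. Omitting kernels can only increase a product, so $D(R,\mathbf 1)\ge\eta$. Starting from a vertex of the cube, switch off one edge $e=(U,A)$. If $f_A$ does not occur in $D$, nothing changes. Otherwise, let $g$ be the product of the other kernels, and let $\mathcal G$ be generated by the signals of the latent variables other than $U$. Then $D=\mathbb E[f_Ag]$ becomes

$$\mathbb E\big[\mathbb E(f_A\mid\mathcal G)\,\mathbb E(g\mid\mathcal G)\big]\ge\mathbb E\big[\mathbb E(f_Ag\mid\mathcal G)^2\big]\ge D^2 .$$

Hence $D\ge\eta^{2^{|E|}}$ at every vertex, and so throughout the cube. By the quotient rule, the mixed derivative of $q(R,t)$ in the coordinates $F$ is at most $C\prod_{e\in F}\varepsilon_e$ in absolute value. Integrating it gives the same bound for

$$q_F(R):=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}q(R,\mathbf 1_{F'}).$$

Since $q(R)=\sum_Fq_F(R)$, it remains to bound $\sum_{R\subseteq T}(-1)^{|T\setminus R|}q_F(R)$ for each $F$. Restrict the edges $F$ to the latent variables, the treatments in $T$, and the non-treatments up to and including $W$. Consider the component of $W$ in this graph.

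- Suppose it misses some $X_i\in T$. For $F'\subseteq F$ and $R\subseteq T$, the factors of the components not containing $W$ cancel between $L$ and $D$. So $q(R,\mathbf 1_{F'})$ does not depend on whether $X_i\in R$, and the alternating sum is zero.
- Otherwise, a spanning tree of the component, with latent leaves removed, is a link with treatment set $T$. Then $\prod_{e\in F}\varepsilon_e\le\gamma_W(T)$. □

**Part 1.** Möbius inversion gives $q(R)=\sum_{T\subseteq R}\Delta_T$, and hence

$$k_W-q(\emptyset)=\sum_{T\ne\emptyset}\bar\alpha^W(T)\,\Delta_T ,$$

where $T$ ranges over sets of treatments preceding $W$. By the lemma, this is at most $C\omega_W$ in absolute value. The kernels $q(\emptyset)$ belong to the joint experiment, so their product over $W$ is $p$. All $k_W$ are bounded, and replacing them one at a time gives $|\Psi-\psi|\le C\omega$. Since $\Psi$ depends only on the data, $\mathcal W\le2C\omega$.

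**Part 2.** Linear programming duality applied to Eq. (3) gives numbers $b_T$ such that

$$|b_T|\le\gamma_W(T),\qquad\sum_{T\ne\emptyset:\,T\cap S=\emptyset}b_T=\omega_W\quad\text{for all }S\in\mathcal E.\tag{A.2}$$

From now on, $T$ ranges over the sets with $\gamma_W(T)>0$. For each one, choose a strongest link $\tau_T$.

For each $T$ and each latent variable $U$ in $\tau_T$, attach signs to the edges of $\tau_T$ at $U$, uniformly subject to their product being 1. These sign vectors are independent, and $U$ consists of all those attached to it. With probability $\varepsilon_e$, edge $e$ transmits all of its own signs. Otherwise it transmits zeros. This satisfies Def. 1. Let $\xi_{T,A}$ be the product of the values that $A$ receives for $\tau_T$.

Let $f_A^0$ be the kernels of $M^0$. Fix a value $a^*$ of each $A$, and put $\chi_A:=\mathbb 1\{A=a^*\}-f_A^0(a^*\mid\text{past})$. Then $\chi_A$ has mean zero under $f_A^0$, and $2\eta\le|\chi_A|\le1$. Set $h=0$ when a treatment before $W$ disagrees with $\mathbf x$. With $c_1:=2^{-m}$, define

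$$f_A:=f_A^0\Big(1+c_1\chi_A\sum_{T:\,A\in\tau_T}\xi_{T,A}\Big)\quad(A\ne W),$$

$$f_W:=f_W^0\Bigg(1+c_2h\Bigg[\omega_W-\sum_T\frac{b_T}{\gamma_W(T)}\cdot\frac{\xi_{T,W}}{\prod_{A\in\tau_T\cap\mathbf V,\,A\ne W}c_1\chi_A}\Bigg]\Bigg).$$

The bracket depends only on the past of $W$ and on its signals. Its absolute value is at most $C_1:=2^{m+1}(2\eta c_1)^{-|\mathbf V|}$. Take $c_2:=1/(2C_1)$. Since $|h|\le1$ and $h$ has mean zero under $f_W^0$, all of these are probability kernels.

Expand $\prod_{A\notin S}f_A$ for any $S\subseteq\mathbf X$. In each term, every variable selects one $T$ or none. A nonempty proper subset of a sign vector has a product of mean zero. So, in a term with nonzero mean, the variables selecting $T$ include all or none of the neighbors of each latent variable in $\tau_T$. By connectedness, they are all of the observed variables of $\tau_T$, or none of them.

Every link contains $W$, so at most one $T$ is selected. Selecting $T$ is possible exactly when $T\cap S=\emptyset$, and then $\mathbb E\prod_A\xi_{T,A}=\gamma_W(T)$. Therefore

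$$P_S=P_S^0\Big(1+c_2h\Big[\omega_W-\sum_{T\cap S=\emptyset}b_T\Big]\Big).$$

The factor multiplying $P_S^0$ is at least $1/2$, so Assumption 3 holds. By Eq. (A.2), $P_S=P_S^0$ for every $S\in\mathcal E$. For $S=\mathbf X$ the sum is empty, so $\psi$ increases by $c_2\omega_W\mathbb E[hY]=c_2\omega_Wv_W$.

Finally, choose $W$ with $\omega_W=\omega$. If $W=Y$, take $M^0$ uniform. Otherwise, take the variables before $Y$ uniform, and let $Y$ have a mean that varies with $W$ while each of its probabilities is at least half the uniform one. Then $P_\emptyset^0\ge2\eta$ and $v_W$ is a positive constant, so $\mathcal W\ge c\,\omega$. □

### A.5. Proofs of Corollaries 1–3

We use one fact about links. List the treatments of a link by increasing distance from $W$. Each initial segment is the treatment set of a sublink, which is at least as strong. In particular, the first treatment has $a_i$ at least the strength of the link.

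**Corollary 1.** Write $\alpha_i$ for the weight of $\{X_i\}$. Under both designs, $\bar\alpha(T)=1-\sum_{X_i\in T}\alpha_i$.

*Upper bounds.* Let $b$ be the claimed value and $I:=\{i:a_i>b\}$. If $\gamma_W(T)>b$, then $T$ contains at least one treatment indexed by $I$. It contains at most one, because $b\ge\beta$. Give weight 1 to each $i\in I$, and place the remaining weight $1-|I|$ as follows.

- Under $\mathcal E_1^+$, give it to $\emptyset$.
- Under $\mathcal E_1$ with $|I|\le1$, give it to any experiment.
- Under $\mathcal E_1$ with $|I|\ge2$, some $l$ has $s_l\le b$. Give it to $\{X_l\}$.

In each case $\bar\alpha(T)=0$ whenever $\gamma_W(T)>b$. Hence $\omega_W\le Cb$.

*Lower bounds.* Fix any weights and any $b>0$. Let $\zeta$ be the largest $|\bar\alpha(T)|$ among sets with $\gamma_W(T)\ge b$, so that the objective is at least $b\zeta$. If $a_i\ge b$, then $\alpha_i\ge1-\zeta$. If $X_i$ lies in a link of strength at least $b$ and is not listed first, then subtracting consecutive initial segments gives $|\alpha_i|\le2\zeta$.

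Take $b=\beta$, if this is positive. Some link of strength at least $b$ contains two treatments with $a_i,a_j\ge b$, and one of them is not first. Hence $\zeta\ge1/3$.

Under $\mathcal E_1$, take also $b=\min\{a_{(2)},s_1,\dots,s_m\}$, if this is positive. Every weight is then at least $-2\zeta$, and two are at least $1-\zeta$. The weights sum to 1, so $\zeta\ge1/(2m-2)$. □

**Corollary 2.** Here $\gamma_W(T)\le\gamma_Y(T)=\varepsilon^{|T|}$, so $\omega=\omega_Y$. The functions $\mathbb 1\{S\cap T=\emptyset\}$ with $|T|\le k$ span the polynomials of degree at most $k$.

On polynomials of degree less than $\kappa$, evaluation at $\mathbf X$ is a linear combination of evaluations on $\mathcal E$, by the definition of $\kappa$. Its coefficients are weights with $\bar\alpha(T)=0$ for $0<|T|<\kappa$. Hence $\omega\le C\varepsilon^\kappa$.

Conversely, some polynomial $1+\sum_{0<|T|\le\kappa}c_T\mathbb 1\{S\cap T=\emptyset\}$ vanishes on $\mathcal E$. All weights then satisfy $\sum_Tc_T\bar\alpha(T)=-1$. Hence $\omega\ge c\,\varepsilon^\kappa$.

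Frankl & Pach (1983) showed that a nonzero real function on a Boolean cube that is orthogonal to all polynomials of degree less than $k$ has at least $2^k$ nonzero values. Apply this to the cancelling weights minus the point mass at $\mathbf X$. It gives $|\mathcal E|\ge2^\kappa-1$.

For equality, partition $\mathbf X$ into $k$ nonempty groups and take all unions of at most $k-1$ groups. A product of one indicator from each group shows that $\kappa\le k$. A polynomial of smaller degree has zero alternating sum over the $2^k$ unions, so it cannot be nonzero at $\mathbf X$ alone among them. Hence $\kappa=k$. □

**Corollary 3.** Weight 1 on such a study gives $\omega_W=0$. Conversely, suppose $\omega_W=0$, and let $J:=\{X_i:a_i>0\}$. Joining links and taking a spanning tree shows that every nonempty $T\subseteq J$ has $\gamma_W(T)>0$. Hence $\bar\alpha^W(T)=0$ for these $T$, and

$$\sum_{S\supseteq J}\alpha_S^W=\sum_{T\subseteq J}(-1)^{|T|}\bar\alpha^W(T)=1 .$$

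So some study contains $J$. Every $T$ with $\gamma_W(T)>0$ meets $J$. Thm. 4 completes the proof. □

### A.6. Proof of Theorem 5

We use the telescoping argument for multiply robust estimators (Rotnitzky et al., 2017). Condition on the training samples. Then $\hat\psi$ is a finite sum of averages of bounded independent terms, so it lies within $O_P(n^{-1/2})$ of its mean.

Put $G_j:=\sum_{\mathbf w_{<j}}\mu^j\prod_{l<j}k_l$, so that $G_1=\mu^1$ and $G_{d+1}=\Psi$. By the definitions of $\tilde\pi$ and $\tilde\mu$,

$$\sum_S\alpha_S^j\,\mathbb E_{P_S}\big[I_j\tilde\pi_S^j(\tilde\mu_S^j-\mu_S^j)\big]=G_{j+1}-G_j .$$

Summing over $j$ gives

$$\mathbb E\hat\psi-\Psi=\sum_{j,S}\alpha_S^j\,\mathbb E_{P_S}\big[I_j(\pi_S^j-\tilde\pi_S^j)(\tilde\mu_S^j-\mu_S^j)\big].$$

The Cauchy–Schwarz inequality and Thm. 4 give the first claim.

For the minimax upper bound, substitute empirical conditional frequencies into $\Psi$, using the uniform law for empty cells. Each conditioning event has probability at least $\eta$, so each frequency has expected error $O(n^{-1/2})$. The risk is therefore $O(n^{-1/2}+\omega)$.

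For the lower bound, the models in Thm. 4 have identical data and force a risk of at least $c\,\omega$. Next, compare the uniform unconfounded model with one in which mass $c\,n^{-1/2}$ is moved between two values of $Y$. The divergence between the two sampling laws is $O(c^2)$, and $\psi$ changes by order $n^{-1/2}$. For small $c$, Le Cam's two-point bound forces a risk of order $n^{-1/2}$. □
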